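# The Distance to Degradable Quantum Channels Is Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum channel can be nearly degradable in two senses: it may satisfy the degradability condition up to a small error, or it may be close to a degradable channel with the same input and output spaces. Sutter, Scholz, Winter, and Renner showed that the first error is the value of a semidefinite program, and asked whether the second can be computed, or at least approximated, efficiently. We show that it cannot, unless P = NP. There is an absolute constant $c_0>0$ such that, for every fixed $K$, it is NP-hard to distinguish $d$-dimensional channels at diamond distance at most $2^{-d^K}$ from the degradable ones from those at distance at least $c_0$. The proof is a universality theorem, with dimension-free constants, that encodes polynomial equations in channels. As a second application, we obtain channels of dimension at most $d$ that are $2^{-2^{\Omega(d)}}$-degradable but at constant distance from every degradable channel on the same spaces.

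## I. Introduction

The quantum and the private classical capacity of a channel are given by regularized formulas that are difficult to evaluate. Degradable channels, whose receiver can simulate the environment, are the best understood exception: both capacities then equal the single-letter coherent information [2, 3]. It is therefore natural to estimate the capacities of other channels by measuring how far they are from this class.

Sutter, Scholz, Winter, and Renner [1] introduced two such measures. The parameter $\varepsilon_\Phi$ is the smallest error with which the receiver of $\Phi$ can simulate the environment. The parameter $\hat\varepsilon_\Phi$ is the distance from $\Phi$ to the degradable channels with the same input and output spaces. Both yield capacity estimates, and $\varepsilon_\Phi\le\hat\varepsilon_\Phi+2\sqrt{\hat\varepsilon_\Phi}$. It is shown in [1] that $\varepsilon_\Phi$ is the value of a semidefinite program (SDP). Two questions are left open there: whether $\hat\varepsilon_\Phi$ can be computed or approximated efficiently, and whether a small $\varepsilon_\Phi$ forces a small $\hat\varepsilon_\Phi$.

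Later work has mostly concerned $\varepsilon_\Phi$, which is quadratically small near the identity channel [4, 5]. The set of degradable channels is known to be non-convex and to obey rank constraints [6]. Combining [4] and [6], the qubit depolarizing channel has $\varepsilon_\Phi=O(p^2)$ and $\hat\varepsilon_\Phi=\Omega(p)$, so the two measures can differ by a square root. We are not aware of an earlier complexity lower bound for $\hat\varepsilon_\Phi$. By contrast, the distance to the *anti*-degradable channels is an SDP, because these are the channels whose Choi state has a symmetric extension [7].

Here, we show that the efficient computability of $\varepsilon_\Phi$ does not extend to $\hat\varepsilon_\Phi$. Unless P = NP, the latter cannot be approximated in polynomial time to within a certain constant additive error, or to within any factor $2^{\mathrm{poly}(d)}$. The reason is a universality theorem. We encode a system of polynomial equations in a family of channels, such that $\varepsilon_\Phi$ is bounded by how badly a point violates the equations, while $\hat\varepsilon_\Phi$ detects its distance from an exact solution. This also answers the second question negatively, with a doubly exponential separation.

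Encoding equations by points and lines goes back to von Staudt and underlies the universality theorems of Mnëv [8] and Vakil [9]. Our channels are built from families of subspaces, in the spirit of Payne's work on toric vector bundles [10]. We also use a symmetrization lemma of Morgan and Winter [11], and one part of the construction resembles the channels $\frac12\mathrm{id}\oplus\frac12\mathcal N$ of [6]. The main new step is a rigidity statement: *every* degradable channel within a constant distance of ours contains an exact copy of the configuration.

**Structure.** Section II fixes notation and recalls two known results. Section III states the universality theorem and derives it from an encoding and two lemmas, which are proven in Appendix A and Section IV, respectively. Section V gives the applications, and Section VI discusses their scope.

## II. Preliminaries

**Notation.** All Hilbert spaces are finite-dimensional, and $|A|:=\dim A$. The orthogonal projector onto a subspace $X$ is $P_X$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a linear map, and $\|\cdot\|_\diamond$ for the diamond norm. The symbol $O(\cdot)$ hides only absolute constants, and $u=v+O(\eta)$ means $\|u-v\|=O(\eta)$. On a space $F\otimes E\otimes E$, the operator $\mathrm{SWAP}$ exchanges the last two factors, and $\mathrm{Sym}$ is the subspace that it fixes.

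**Degradable channels.** An isometry $V:A\to B\otimes E$ is a *dilation* of the channel $\Phi(\rho)=\mathrm{tr}_E V\rho V^\dagger$, whose complementary channel is $\Phi^{\mathsf c}(\rho)=\mathrm{tr}_B V\rho V^\dagger$. The *dimension* of $\Phi$ is $\max\{|A|,|B|\}$. Following [1], let
$$\varepsilon_\Phi:=\min_{\Xi:B\to E}\|\Phi^{\mathsf c}-\Xi\circ\Phi\|_\diamond,\qquad \hat\varepsilon_\Phi:=\inf_{\Psi:A\to B,\ \varepsilon_\Psi=0}\|\Phi-\Psi\|_\diamond ,$$
where $\Xi$ and $\Psi$ range over channels. A channel $\Psi$ with $\varepsilon_\Psi=0$ is *degradable*. The environment of $\Psi$ is not restricted.

Channels with dilations $V,\hat V$ are at diamond distance at most $2\|V-\hat V\|$. The following converse is the continuity theorem for dilations, combined with their uniqueness up to isometries.

**Lemma II.1** ([12, Thm. 1]). *If $\|\Phi-\Psi\|_\diamond\le\delta$ and $V:A\to B\otimes E$ is a dilation of $\Phi$, then $\Psi$ has a dilation $\hat V:A\to B\otimes\hat E$ with $\hat E\supseteq E$ and $\|\hat V-V\|\le\sqrt\delta$.*

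**Lemma II.2** ([11, Lem. 1]). *If $\hat V:A\to B\otimes\hat E$ is a dilation of a degradable channel, there are an isometry $W:B\to G\otimes\hat E$ and a unitary $Z$ on $G$ with $Z^2=1$ such that*
$$(Z\otimes\mathrm{SWAP})(W\otimes1)\hat V=(W\otimes1)\hat V .$$

The statement in [11] is for minimal dilations. The general case follows by embedding isometrically into the larger spaces.

**Polynomial equations.** An *elementary system* is a finite list of equations of the form $s_i+s_j=s_k$ or $s_is_j=s_k$ in complex variables. Indices may coincide, and every variable occurs. For an assignment $s$, let $\mathrm{res}(s)$ be the largest absolute difference between the two sides of an equation, and let $\mathrm{dist}(s)$ be the $\ell^\infty$-distance from $s$ to the set of solutions. Since $0$ is a solution, $\mathrm{dist}(s)\le\|s\|_\infty$.

## III. Universality of degradable channels

In this section we state the main theorem, construct the channels, and reduce the proof to two lemmas.

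**Theorem III.1** (Universality). *There are absolute constants $c,C>0$ and a power of two $r\le\frac12$ with the following property. For every elementary system with $n$ equations there are spaces $A,B$ of dimension at most $Cn$ and channels $\Phi_s:A\to B$, for $\|s\|_\infty\le r$, such that*

1. $\varepsilon_{\Phi_s}\le C\,\mathrm{res}(s)$,
2. $c\,\mathrm{dist}(s)^4\le\hat\varepsilon_{\Phi_s}\le C\,\mathrm{dist}(s)$.

*For rational $s$, the Choi matrix of $\Phi_s$ can be computed to $N$ bits in time polynomial in $n$, $N$, and the length of $s$.*

We first translate the equations into incidences.

**Definition III.2** (Configuration). Let $0<\gamma\le1$ and $|F|\ge3$. A *$\gamma$-separated configuration* in $F$ is a finite set $\mathcal C$ of subspaces, consisting of $F$, of *points* (dimension one), and of *lines* (dimension two). We require that the intersection of two members is zero or a member, that every line contains three or four points of $\mathcal C$, and that
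$$\gamma\,\mathrm{dist}(f,X\cap Y)\le\mathrm{dist}(f,X)+\mathrm{dist}(f,Y)\qquad(f\in F,\ X,Y\in\mathcal C).\tag{1}$$
A *realization* assigns to each point $p$ a one-dimensional subspace $p'\subseteq F$ such that, for every line $\ell$, the $p'$ with $p\subset\ell$ span a space of dimension at most two.

**Proposition III.3** (Encoding). *There are absolute constants $\gamma,r_0>0$ with the following property. For every elementary system with $n$ equations one can construct in polynomial time a $\gamma$-separated configuration $\mathcal C$, with $|F|=O(n)$ and $O(n)$ members, in which each point or line meets $O(1)$ members. For $X\in\mathcal C$ and $\|s\|_\infty\le r_0$ there are subspaces $X(s)\subseteq F$ of the same dimension, with $X(0)=X$, such that:*

* (a) *$P_{X(s)}$ is $O(1)$-Lipschitz in $s$ for the $\ell^\infty$-norm. For rational $s$ it is rational and computable in polynomial time.*
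* (b) *If $X\subseteq Y$, then $\|(1-P_{Y(s)})P_{X(s)}\|=O(\mathrm{res}(s))$.*
* (c) *If a realization satisfies $\|P_{p'}-P_{p(s)}\|\le\eta\le r_0$ for all points $p$, then $\mathrm{dist}(s)=O(\eta)$.*

**The channels.** Give the member $F$ the tag $0$, each line $\ell$ one tag $\ell$, and each point $p$ two tags $p,\bar p$. Write $F_a$ for the member with tag $a$, and let $E$ have an orthonormal basis $(e_a)$ indexed by the tags. Define
$$B:=\bigoplus_a F_a\otimes e_a\subseteq F\otimes E,$$
$$A:=\mathrm{Sym}\cap(B\otimes E)=\Big\{\sum_{a,b}f_{ab}\otimes e_a\otimes e_b:\ f_{ab}=f_{ba}\in F_a\cap F_b\Big\}.$$
Both spaces have dimension $O(n)$. The inclusion $A\subseteq B\otimes E$ defines the channel $\Phi_0$. Its input is a message in $F$ with two symmetrized tags, and one tag is lost to the environment. The receiver simulates the environment by discarding $F$.

We now deform $\Phi_0$. Let $r$ be small and $\|s\|_\infty\le2r$. Let $U_X(s)$ be the isometry from $X$ onto $X(s)$ in the polar decomposition of $P_{X(s)}|_X$. Define isometries
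$$R_s:B\to F\otimes E,\qquad S_s:A\to\mathrm{Sym},$$
where $R_s$ applies $U_{F_a}(s)$ to the component $a$, and $S_s$ applies $U_{F_a\cap F_b}(s)$ to the component $(a,b)$. The range of $R_s$ is $B_s:=\bigoplus_aF_a(s)\otimes e_a$. Put
$$\tilde V_s:=(R_s^\dagger\otimes1)S_s,\qquad V_s:=\tilde V_s(\tilde V_s^\dagger\tilde V_s)^{-1/2},$$
and let $\Phi_s$ be the channel with dilation $V_s:A\to B\otimes E$.

Property (b), applied to each component, gives $(R_s\otimes1)\tilde V_s=(P_{B_s}\otimes1)S_s=S_s+O(\mathrm{res}(s))$. Hence $V_s$ is well defined for small $r$, and
$$(R_s\otimes1)V_s=S_s+O(\mathrm{res}(s)).\tag{2}$$
The maps $R_s$ and $S_s$ are block diagonal. By (a), they and $V_s$ are therefore $O(1)$-Lipschitz in $s$. At $s=0$ all three are inclusions.

The tag $0$ plays a special role. For $h\in B$, the vector $u=(1+\mathrm{SWAP})(h\otimes e_0)$ lies in $A$, and $S_su$ lies exactly in $B_s\otimes E$. The contraction $\tilde V_s$ thus preserves the norm of $u$, so $\tilde V_s^\dagger\tilde V_su=u$ and
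$$(R_s\otimes1)V_su=S_su=(1+\mathrm{SWAP})(R_sh\otimes e_0).\tag{3}$$

The first lemma shows that these inputs pin down the degrading map of any nearby degradable channel.

**Lemma III.4** (Pinning). *Let $F\otimes e_0\subseteq B\subseteq F\otimes E$ be any subspace. Let $V:A\to B\otimes E$ be an isometry whose range contains $(1+\mathrm{SWAP})(h\otimes e_0)$ for all $h\in B$. Suppose that its channel is within diamond distance $\delta\le1$ of a degradable channel from $A$ to $B$. Then there are linear maps $V':A\to B\otimes E$ and $W':B\to F\otimes E$ with*
$$\|V'-V\|\le\sqrt\delta,\qquad\|W'h-h\|=O(\delta^{1/4})\|h\|\ \ (h\in B),\qquad(W'\otimes1)V'A\subseteq\mathrm{Sym}.$$

The second lemma recovers exact incidences from this exact symmetry. For each point $p$, fix a unit vector $\xi_p\in F_p$.

**Lemma III.5** (Rigidity). *Let $A,B$ be associated with a configuration from Proposition III.3, and let $\eta$ be smaller than a suitable absolute constant. Let $B'\subseteq F\otimes E$ be a subspace and $J:A\to\mathrm{Sym}\cap(B'\otimes E)$ a linear map, with*
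$$\mathrm{dist}(h,B)\le\eta\|h\|\ \ (h\in B'),\qquad\|Ju-u\|\le\eta\|u\|\ \ (u\in A).$$
*Then for every point $p$ there are vectors $\xi_p'=\xi_p+O(\eta)$ and $w_p'=e_p+O(\eta)$ with $\langle e_p,w'_p\rangle=1$ and $\xi_p'\otimes w_p'\in B'$, such that the subspaces $\mathbb C\xi_p'$ form a realization.*

*Proof of Theorem III.1.* We begin with claim 1. Let $\Xi(\rho):=\mathrm{tr}_F R_s\rho R_s^\dagger$. The channels $\Xi\circ\Phi_s$ and $\Phi_s^{\mathsf c}$ are the two $E$-marginals of $(R_s\otimes1)V_s$. The two $E$-marginals of $S_s$ coincide, so the claim follows from (2).

For the upper bound in claim 2, let $s'$ be a solution nearest to $s$. Then $\|s'\|_\infty\le2r$, and the preceding argument shows that $\Phi_{s'}$ is degradable. Moreover, $\|\Phi_s-\Phi_{s'}\|_\diamond\le2\|V_s-V_{s'}\|=O(\mathrm{dist}(s))$.

For the lower bound, fix a small absolute constant $\delta_0$. If $\hat\varepsilon_{\Phi_s}\ge\delta_0$, any $c\le\delta_0$ works. Otherwise take any $\delta$ with $\hat\varepsilon_{\Phi_s}<\delta<\delta_0$. By (3), Lemma III.4 applies to $(R_s\otimes1)V_s:A\to B_s\otimes E$. Put $B':=W'B_s$ and $J:=(W'\otimes1)V'$. Then
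$$\mathrm{dist}(h,B_s)=O(\delta^{1/4})\|h\|\qquad(h\in B').\tag{4}$$
Since $R_s$ and $V_s$ are within $O(r)$ of the inclusions, the hypotheses of Lemma III.5 hold with $\eta=O(\delta^{1/4}+r)$. This is small enough if $\delta_0$ and $r$ are.

The $e_p$-component of $\xi_p'\otimes w_p'$ is $\xi_p'$, and the $e_p$-component of every vector in $B_s$ lies in $p(s)$. So (4) gives $\mathrm{dist}(\xi_p',p(s))=O(\delta^{1/4})$. Property (c) now yields $\mathrm{dist}(s)=O(\delta^{1/4})$, and we let $\delta$ decrease to $\hat\varepsilon_{\Phi_s}$.

Finally, computing $V_s$ in orthonormal bases requires only rational arithmetic, square roots of rationals, and inverse square roots of matrices within $\frac12$ of the identity. All of these can be done to $N$ bits in polynomial time. ∎

## IV. Pinning and rigidity

*Proof of Lemma III.4.* Let $\eta:=\sqrt\delta$. Take $\hat V$ from Lemma II.1, and take $W,Z$ for this dilation from Lemma II.2. Every $v$ in the range of $V$ then satisfies
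$$\|(1-Z\otimes\mathrm{SWAP})(W\otimes1)v\|\le2\eta\|v\|.\tag{5}$$
Define $U:F\to G$ by $Uf:=(1\otimes\langle e_0|)W(f\otimes e_0)$, and let $\Pi:=1-|e_0\rangle\langle e_0|$ on $\hat E$.

First take $v=f\otimes e_0\otimes e_0$ in (5) and contract the last factor with $e_0$. This gives $\|W(f\otimes e_0)-ZUf\otimes e_0\|\le2\eta\|f\|$. Separating the $e_0$-component from the rest, and using that $W$ is an isometry, we obtain
$$\|U-ZU\|\le2\eta,\qquad\|W(f\otimes e_0)-Uf\otimes e_0\|\le2\eta\|f\|,\qquad\|U^\dagger U-1\|\le4\eta^2.\tag{6}$$

Next let $h=\sum_{a\ne0}f_a\otimes e_a\in B$ and $v=(1+\mathrm{SWAP})(h\otimes e_0)$. Then
$$(W\otimes1)v=Wh\otimes e_0+\sum_{a\neq0}W(f_a\otimes e_0)\otimes e_a .$$
Applying $1\otimes\Pi\otimes\langle e_0|$ to the vector in (5) gives
$$\|(1\otimes\Pi)Wh-(ZU\otimes1)h\|\le2\sqrt2\,\eta\|h\|.$$
By (6), $(1\otimes\Pi)Wh=(U\otimes1)h+O(\eta)\|h\|$, and this vector has norm at least $(1-O(\eta))\|h\|$. The remaining part of $Wh$ thus has norm $O(\sqrt\eta)\|h\|$. Together with (6), this shows that $W=(U\otimes1)|_B+O(\sqrt\eta)$.

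Let $P_+:=(1+Z)/2$, and put
$$V':=(1\otimes P_E)\hat V,\qquad W':=(U^\dagger P_+\otimes P_E)W .$$
The norm bounds follow because $U^\dagger P_+U=1+O(\eta)$ by (6). Since $P_+Z=P_+$, Lemma II.2 shows that the range of
$$(W'\otimes1)V'=(U^\dagger P_+\otimes P_E\otimes P_E)(W\otimes1)\hat V$$
is fixed by $\mathrm{SWAP}$. ∎

*Proof of Lemma III.5.* Each of the three steps constructs a vector $t$ that measures the failure of an exact identity, and shows that $\|t\|=O(\eta)\|t\|$. For small $\eta$ this forces $t=0$.

Replacing $J$ by $J(P_AJ)^{-1}$, we may assume that $P_AJ=1_A$ and $Ju=u+O(\eta)\|u\|$. The hypothesis on $B'$ gives $\mathrm{dist}(t,B\otimes E)\le\eta\|t\|$ for all $t\in B'\otimes E$. For a point $p$, let $E_p:=\mathrm{span}\{e_a:\xi_p\in F_a\}$. Applying (1) to each component yields
$$\mathrm{dist}(y,A)\le\tfrac2\gamma\,\mathrm{dist}(y,B\otimes E)\qquad(y\in\mathrm{Sym}),\tag{7}$$
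$$\gamma\|w-P_{E_p}w\|\le\mathrm{dist}(\xi_p\otimes w,B)\qquad(w\in E).\tag{8}$$

**Step 1: product vectors persist.** Fix a point $p$ and write $\xi=\xi_p$. Let $w\in E_p$ satisfy $\|w\|\le2$ and $\langle e_p,w\rangle=1$. We claim that there are $\xi'=\xi+O(\eta)$ and $w'=w+O(\eta)$ with
$$\xi'\otimes w'\in B',\qquad\langle\xi,\xi'\rangle=1,\qquad P_{E_p}w'=w.\tag{9}$$
The same argument applies with $\bar p$ in place of $p$.

Let $A_\perp:=A\cap(F\otimes e_p^\perp\otimes e_p^\perp)$. For $u$ in the unit ball of $A_\perp$, define
$$x:=J(\xi\otimes w\otimes w+u),\qquad h:=(1\otimes1\otimes\langle e_p|)x,$$
$$\xi':=(1\otimes\langle e_p|)h,\qquad w':=(\langle\xi|\otimes1)h .$$
Then $h\in B'$ and $h=\xi\otimes w+O(\eta)$. For $e_a\in E_p$, the symmetrization of $\xi\otimes e_a\otimes e_p$ lies in $A$. Since $x$ is symmetric and $P_Ax=\xi\otimes w\otimes w+u$, it follows that $\langle e_a,w'\rangle=\langle e_a,w\rangle$. Thus $P_{E_p}w'=w$, and $\langle\xi,\xi'\rangle=\langle e_p,w'\rangle=1$. It remains to choose $u$ such that $g:=h-\xi'\otimes w'$ vanishes. Note that $g\in\xi^\perp\otimes E$.

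The operator $Q:=1-|w'\rangle\langle e_p|$ is an oblique projection onto $e_p^\perp$, and $Qw=O(\eta)$. Hence
$$y:=(1\otimes Q\otimes Q)x=u+O(\eta).$$
The vector $y$ is symmetric and lies in $F\otimes e_p^\perp\otimes e_p^\perp$. As $P_A$ acts on each pair of tags separately, $P_Ay\in A_\perp$. The continuous map $u\mapsto u-P_Ay$ therefore sends the unit ball of $A_\perp$ into itself. By Brouwer's fixed point theorem, we can choose $u$ with $P_Ay=0$.

Consider $t:=(1\otimes1\otimes Q)x\in B'\otimes E$. Inserting $1=Q+|w'\rangle\langle e_p|$ in the middle factor, and using the symmetry of $x$, gives
$$t=y+\mathrm{SWAP}(g\otimes w').$$
Contracting the middle factor with $e_p$ sends $t$ to $g\in\xi^\perp\otimes E$, and sends $B\otimes E$ into $\xi\otimes E$. Therefore $\|g\|\le\mathrm{dist}(t,B\otimes E)\le\eta\|t\|$. By (7),
$$\|y\|=\mathrm{dist}(y,A)\le\tfrac2\gamma\big(\eta\|t\|+\|g\|\,\|w'\|\big)=O(\eta)\|t\|.$$
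So $\|t\|=O(\eta)\|t\|$. Hence $t=0$ and $g=0$, which proves (9).

**Step 2: the first factor does not depend on $w$.** Apply Step 1 once to $w_0:=e_p-e_{\bar p}$, obtaining $\xi_0\otimes w_0'$, and set $\xi_p':=\xi_0$. Let $v$ be zero or a basis vector $e_a\in E_p$ with $a\ne p,\bar p$. Apply Step 1 to $w_1:=e_p+v$ with the tag $p$, and to $w_2:=e_{\bar p}+v$ with the tag $\bar p$. We obtain vectors $\xi_i\otimes w_i'\in B'$ for $i=1,2$.

Put $\zeta_i:=\xi_i-\xi_0$ and $z:=w_1'-w_2'-w_0'$. By (9), $\zeta_i\perp\xi$ and $z\perp E_p$. The space $B'$ contains
$$t:=\xi_1\otimes w_1'-\xi_2\otimes w_2'-\xi_0\otimes w_0'=\zeta_1\otimes w_1'-\zeta_2\otimes w_2'+\xi_0\otimes z .$$
The $e_p$- and $e_{\bar p}$-components of $t$ are $\zeta_1$ and $-\zeta_2$, so $\|\zeta_i\|\le\mathrm{dist}(t,B)\le\eta\|t\|$. Consequently $\|z\|=O(\|t\|)$ and $t=\xi\otimes z+O(\eta)\|t\|$. Now (8) gives $\|z\|=O(\eta)\|t\|$. Hence $t=0$ and $\xi_1=\xi_2=\xi_p'$.

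As $v$ varies, the vectors $w_1,w_2$ span $E_p$. There is thus a linear map $T_p:E_p\to E$ with
$$\xi_p'\otimes T_pw\in B',\qquad P_{E_p}T_pw=w\qquad(w\in E_p).$$
By (8), $\|T_pw-w\|=O(\eta)\|T_pw\|$, so $T_p$ is within $O(\eta)$ of the inclusion. We set $w_p':=T_pe_p$.

**Step 3: collinearity persists.** Fix a line $\ell$ and number its points $1,\dots,m$, where $m\le4$. We now write $\xi_j,\xi'_j,E_j,T_j$ for the objects attached to point $j$. By (1), every unit vector in $F_\ell$ is a combination of $\xi_1,\xi_2$ with coefficients $O(1)$. The plane $L:=\mathrm{span}(\xi_1',\xi_2')$ therefore satisfies $P_L=P_{F_\ell}+O(\eta)$.

Let $\pi:=1-P_L$ and $\mu:=\max_j\|\pi\xi_j'\|$. Suppose that $\mu>0$, and let the maximum be attained at $j=i$, so that $i\ge3$. On $\bigoplus_jE_j$ define
$$\Gamma_0w:=\sum_j\xi_j\otimes w_j,\qquad\Gamma w:=\sum_j\xi_j'\otimes T_jw_j\in B'.$$
Then $\Gamma=\Gamma_0+O(\eta)$.

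Each $F_a\cap F_\ell$ is zero, one of the $m$ points, or $F_\ell$. So $\Gamma_0$ maps onto $B_\ell:=\bigoplus_a(F_a\cap F_\ell)\otimes e_a$ and has a right inverse $\Lambda$ of norm $O(1)$, defined component by component. Choose $w^0\in\ker\Gamma_0$ with $w_i^0=e_\ell$, with $w^0_1,w^0_2$ multiples of $e_\ell$, and with any remaining entry zero. Then $\|w^0\|=O(1)$. Since $P_{B_\ell}\Gamma\Lambda=1+O(\eta)$ on $B_\ell$, we can set
$$w:=w^0-\Lambda(P_{B_\ell}\Gamma\Lambda)^{-1}P_{B_\ell}\Gamma w^0=w^0+O(\eta).$$
The vector $t:=\Gamma w\in B'$ is orthogonal to $B_\ell$. Moreover,
$$(\pi\otimes1)t=\sum_{j\ge3}\pi\xi_j'\otimes T_jw_j=\pi\xi_i'\otimes e_\ell+O(\eta\mu).$$
It follows that $\|t\|\ge\mu/2$, and that $t$ is within $O(\eta)\|t\|$ of $M:=F_\ell\otimes E+F\otimes e_\ell$. Applying (1) to the components $a\ne\ell$, and treating the component $\ell$ directly, we find
$$\|t\|=\mathrm{dist}(t,B_\ell)\le\tfrac1\gamma\big(\mathrm{dist}(t,B)+\mathrm{dist}(t,M)\big)=O(\eta)\|t\|.$$
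So $t=0$, contradicting $\|t\|\ge\mu/2$. Hence all the $\xi_j'$ lie in $L$. ∎

## V. Applications

We now apply Theorem III.1 to two systems. Both use the standard device of repeated squaring.

### A. Hardness of approximation

A channel is given by its Choi matrix, with rational real and imaginary parts.

**Theorem V.1.** *There is an absolute constant $c_0>0$ such that, for every fixed $K\in\mathbb N$, it is NP-hard to distinguish the following two cases for a channel $\Phi$ of dimension $d$:*
$$\hat\varepsilon_\Phi\le2^{-d^K}\qquad\text{and}\qquad\hat\varepsilon_\Phi\ge c_0 .$$

Unless P = NP, no polynomial-time algorithm therefore approximates $\hat\varepsilon_\Phi$ to within additive error $c_0/3$. Using $K+1$ in place of $K$, the same holds for approximation to within a factor $2^{d^K}$.

*Proof.* We reduce from positive one-in-three satisfiability, which is NP-complete [13]. An instance consists of $m$ triples of Boolean variables and asks for an assignment with exactly one true variable in each triple. Let $k:=(K+1)\lceil\log_2m\rceil$, and consider the elementary system
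$$t_it_i=t_{i+1}\quad(0\le i<k),$$
$$y_vy_v=q_v,\qquad y_vt_k=q_v\quad\text{for each variable }v,$$
$$y_u+y_v=g_j,\qquad g_j+y_w=t_k\quad\text{for the $j$th triple }(u,v,w).$$
It has $O(m)$ equations when $m$ is large in terms of $K$. Let $s$ be the assignment with $t_i=r^{2^i}$ and all other variables zero. Its length is polynomial in $m$. Write $\tau:=r^{2^k}\le2^{-m^{K+1}}$.

Suppose the instance is satisfiable. Keep the $t_i$, put $y_v=\tau$ for true variables and $y_v=0$ for false ones, and define $q_v,g_j$ by their equations. This is a solution within distance $\tau$ of $s$, so $\hat\varepsilon_{\Phi_s}\le C\tau$.

Conversely, in any solution with $t_k\ne0$, the numbers $y_v/t_k$ lie in $\{0,1\}$ and satisfy the instance. If the instance is unsatisfiable, every solution thus has $t_k=0$, and hence $t_0=0$. Then $\mathrm{dist}(s)\ge r$ and $\hat\varepsilon_{\Phi_s}\ge cr^4$.

It remains to round. Approximate the Choi matrix of $\Phi_s$ by a rational Hermitian matrix, correct its partial trace, and restore positivity by mixing in a small weight of the completely depolarizing channel. In polynomial time this gives a rational channel within diamond distance $2^{-m^{K+1}}$ of $\Phi_s$. The function $\hat\varepsilon$ is $1$-Lipschitz and $d=O(m)$. The theorem follows for large $m$, with $c_0:=cr^4/2$. ∎

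### B. Approximate degradability versus closeness

**Corollary V.2.** *For every $k\ge1$ there are spaces of dimension $O(k)$ and channels $\Phi_\tau$ between them, for $0<\tau\le r$, with*
$$\varepsilon_{\Phi_\tau}\le C\tau^{2^k}\qquad\text{and}\qquad\hat\varepsilon_{\Phi_\tau}\ge c\,\tau^4 .$$

*Proof.* Take the equations $t_it_i=t_{i+1}$ for $0\le i<k$, together with $t_k+t_k=t_k$. Their only solution is zero. The assignment $t_i=\tau^{2^i}$ has residual $\tau^{2^k}$ and distance $\tau$. ∎

Letting $\tau\to0$ shows that an inequality $\hat\varepsilon_\Phi\le L_d\,\varepsilon_\Phi^{\alpha}$ for channels of dimension at most $d$ requires $\alpha\le2^{-\Omega(d)}$, however large the constant $L_d$ is.

Taking $\tau=r$ gives channels of dimension at most $d$ with
$$\varepsilon_\Phi\le2^{-2^{\Omega(d)}}\qquad\text{and}\qquad\hat\varepsilon_\Phi\ge c_0 .$$
In particular, there is no dimension-independent bound $\hat\varepsilon_\Phi\le\theta(\varepsilon_\Phi)$ with $\theta(\varepsilon)\to0$ as $\varepsilon\to0$. For these channels, the estimates in [1, Sec. III] determine both capacities up to a doubly exponentially small error. The error terms in [1, App. A], which use $\hat\varepsilon_\Phi$, are at least a constant.

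## VI. Discussion

We have seen that the two notions of approximate degradability differ sharply. One is the value of an SDP, while the other cannot be approximated efficiently unless P = NP. This gives a complexity-theoretic reason to prefer the first notion, as [1] does.

The results concern $\hat\varepsilon_\Phi$ as defined in [1], where the degradable channel has the same output space as $\Phi$. Our proof needs this. By (2), if the output of $\Phi_s$ is embedded in the larger space $F\otimes E$, then $\Phi_s$ is $O(\mathrm{res}(s))$-close to the degradable channel with dilation $S_s$. The environment needs no such restriction: the lower bounds allow any environment, and the upper bounds use $E$ itself.

It would be interesting to know whether the problem remains hard when the output may grow by a constant factor, or for channels with a bounded number of Kraus operators. We have not tried to optimize $c_0$ or the exponent $4$ in Theorem III.1.

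## Appendix A: Encoding equations by points and lines

*Proof of Proposition III.3.*

**Normal form.** Put $x_i:=2+s_i$. For each equation introduce new variables $\alpha,\beta$ with $\alpha+\alpha=\beta$ and $\alpha\alpha=\beta$. If $\alpha\ne0$, these force $\alpha=2$ and $\beta=4$. The equations $s_i+s_j=s_k$ and $s_is_j=s_k$ then become, respectively,
$$x_i+x_j=x_k+\alpha,\qquad x_ix_j+(\alpha+\beta)=x_k+\alpha(x_i+x_j).$$
Introduce a variable for each intermediate sum or product, and one common variable for the two sides. Finally, replace each sum $x+y=z$ by
$$\lambda z=x,\qquad\lambda'z=y,\qquad\lambda+\lambda'=1,$$
with new variables $\lambda,\lambda'$. The resulting system has $O(n)$ equations, each of the form $xy=z$, or of the form $x+y=1$ with two distinct variables.

An assignment $s$ determines values $\mathbf x(s)$ for the new system. We take $\alpha=2$ and $\beta=4$, evaluate all intermediate results, give the common variable the value of the left-hand side, and put $\lambda=x/z$ and $\lambda'=y/z$.

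At $s=0$, every value is in $\{2,4,6,8,10\}$ or is a ratio of two such numbers lying in $(0,1)$. So $\mathbf x(0)$ is a solution with entries in a fixed finite subset of $\mathbb Q\setminus\{0,1\}$. For small $\|s\|_\infty$, the map $\mathbf x$ is $O(1)$-Lipschitz, and $\mathbf x(s)$ has residual $O(\mathrm{res}(s))$. Conversely, every solution of the new system with nonzero entries gives the solution $s_i=x_i-2$ of the original one.

**Points and lines.** Write $v(t):=(1,t)$ for $t\in\mathbb C$, and $v(\infty):=(0,1)$. Four distinct collinear points are spanned, in a suitable basis, by $v(0),v(\infty),v(1),v(x)$ for a unique number $x$, their cross-ratio. A *port* carrying the value $x$ is an injective linear map $\iota:\mathbb C^2\to F$. It contributes the line $\iota\mathbb C^2$ and the four points spanned by $\iota v(t)$, for $t\in\{0,\infty,1,x\}$.

The space $F$ is an orthogonal sum of *blocks* of two kinds.

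* For each occurrence of a variable in an equation there is a *register* $\mathbb C^2$. It has one port, the identity map, carrying that variable.
* For each equation $xy=z$ there is a *plane* with orthonormal basis $u_1,u_2,u_3$. It has three ports $\iota_{ij}(a,b)=au_i-bu_j$, where $\iota_{12},\iota_{23},\iota_{13}$ carry $x,y,z$. We add the two lines
$$\mathrm{span}(u_1-u_2,\ u_2-u_3),\qquad\mathrm{span}(u_1-xu_2,\ u_2-yu_3),$$
and their common point, spanned by $(1-y)u_1+(xy-1)u_2+y(1-x)u_3$.

A *link* joins ports $\iota,\iota'$ in different blocks, carrying values $x,x'$. It is either *straight*, with $\sigma:=1$, or *twisted*, with $\sigma(a,b):=(a,a-b)$. It contributes the *diagonal* line $(\iota+\iota'\sigma)\mathbb C^2$. For each $t\in\{0,\infty,1,x\}$ it also contributes the *rung* $\mathrm{span}(\iota v(t),\iota'\sigma v(t))$ and the *midpoint* spanned by $(\iota+\iota'\sigma)v(t)$. The rungs pass through the four points of $\iota'$ when $x'=x$ in the straight case, and when $x'=1-x$ in the twisted case.

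We join the registers of each variable in a path by straight links. We join the three ports of each plane to the three registers of its equation by straight links. For each equation $x+y=1$ we join its two registers by a twisted link. Each block is then in at most three links, and no two links join the same pair of blocks.

These formulas, evaluated at $\mathbf x(s)$, define the subspaces $X(s)$. Let $\mathcal C$ consist of $F$ and the subspaces obtained at $s=0$.

**The configuration axioms.** At $s=0$, each plane has $z=xy$ and $x,y,z\notin\{0,1\}$. Its five lines therefore meet pairwise in ten distinct points, which are exactly its listed points.

A diagonal meets no block, and a rung meets the blocks only in its two endpoints. Within one link, the rungs intersect each other trivially, and each meets the diagonal in its midpoint. Two different links share at most one block, so their lines can meet only in a common endpoint of two rungs.

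Thus $\mathcal C$ is closed under nonzero intersections, every line contains three or four points, and each point or line meets $O(1)$ members. The only incidences are those described above.

Every point or line is spanned by vectors with at most four nonzero coordinates, taken from a fixed finite set. Up to a permutation of coordinates, only finitely many pairs $X,Y$ of points and lines occur. Their nonzero principal angles are therefore bounded below, which gives (1) with an absolute $\gamma$. If $X$ or $Y$ is $F$, then (1) is trivial.

**Properties (a)–(c).** Property (a) follows from the explicit spanning vectors, for small $r_0$. Two kinds of incidence can fail when $s\ne0$: that of $u_1-zu_3$ with the second added line of a plane, and that of $\iota'v(x')$ with its rung. The errors are $O(|z-xy|)$, and $O(|x'-x|)$ or $O(|x'+x-1|)$. This proves (b).

For (c), consider a realization as in the statement. Its points are within $O(r_0)$ of those of $\mathcal C$. For small $r_0$, points within a block or a link that are distinct or linearly independent in $\mathcal C$ remain so. In particular, the four points of each port have a cross-ratio. We may compute it after projecting them onto the original line of the port, so it differs by $O(\eta)$ from the value that the port carries in $\mathbf x(s)$. We check that these cross-ratios solve the normal form exactly.

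For a link, let $\ell,\ell',\ell''$ be the realized port lines and diagonal. They intersect pairwise trivially. Each midpoint lies in the span of the endpoints of its rung, so $\ell''\subset\ell\oplus\ell'$. Hence $\ell''$ is the graph of an isomorphism $\ell\to\ell'$ that matches the endpoints of all four rungs. In the bases defining the cross-ratios, this isomorphism agrees with $\sigma$ on three points, and so is a multiple of $\sigma$. The cross-ratios thus satisfy $x'=x$ for a straight link and $x'=1-x$ for a twisted one.

For a plane, choose vectors $u_1',u_2',u_3'$ spanning the realized vertices. Scale them so that the points labelled $1$ on the ports $12$ and $23$ are spanned by $u_1'-u_2'$ and $u_2'-u_3'$. The first added line forces the point labelled $1$ on the port $13$ to be spanned by $u_1'-u_3'$. The fourth points of the three ports are then spanned by $u_1'-xu_2'$, $u_2'-yu_3'$, and $u_1'-zu_3'$, where $x,y,z$ are the cross-ratios. The second added line makes them collinear, so $z=xy$.

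We have obtained a solution of the normal form within $O(\eta)$ of $\mathbf x(s)$, and its entries are nonzero. It yields a solution of the original system within $O(\eta)$ of $s$, which proves (c). ∎
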